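# Overfitting in Mutual Information Approximation via Linear Density-Ratio Models: A Distribution-Free Bound

Claude

*Autonomous unpublished manuscript*

**Abstract—** Maximum Likelihood Mutual Information (MLMI) fits a linear density-ratio model, normalizes it and evaluates it on the same $n$ samples. We ask how much spurious information this can create. For $b$ fixed basis functions, and with the paired samples included in the normalization, we prove that the answer is at most $10b/n$ nats in expectation. The excess over an oracle that knows the true ratio has an exponential tail. These bounds hold for every $n$, every joint distribution that has a density ratio, and arbitrary basis functions. The order $b/n$ is optimal. No bound of this form holds for log-linear models or for the InfoNCE normalization, even with three parameters. For Gaussian kernels centered at the samples, we obtain a finite-sample information criterion at the price of a factor $\log n$. If arbitrarily small widths are allowed, its maximum converges almost surely to the mutual information for every joint density.

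## I. INTRODUCTION

Let $(X,Y)$ have law $P$, let $Q:=P_X\otimes P_Y$, and suppose that the density ratio $w:=dP/dQ$ exists. Mutual information (MI) is
$$I(X,Y):=\int\log w\,dP .$$
The MLMI method of Suzuki, Sugiyama and Tanaka [1] models $w$ by a linear combination $g$ of $b$ basis functions. It normalizes $g$ on the mismatched pairs $(x_i,y_j)$, maximizes the average of $\log g$ on the matched pairs, and reports the maximum.

The information criterion of [1] subtracts at most $(b-1)/n$ from this training score, and its derivation is asymptotic. Later finite-sample guarantees for variational MI estimators typically require $g$ to be bounded or to be independent of the evaluation samples (Section V). This leaves a natural question: *does the number of parameters alone limit the amount by which the training score can exceed MI?*

We show that it does, after one computable correction. The ratio and the basis functions may be unbounded, the model may be wrong, and its information matrix may be singular. The answer depends on two design choices of MLMI, namely the linear model and the single normalization constraint. If either is replaced by its usual modern alternative, the answer becomes negative.

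## II. THE CORRECTED TRAINING SCORE

**Formulation:** Let $\{(x_i,y_i)\}_{i=1}^n$ be i.i.d. samples from $P$. The data domains are arbitrary measurable spaces unless stated otherwise. For a function $g$, write $g_{ij}:=g(x_i,y_j)$ and
$$\hat I(g):=\frac1n\sum_{j}\log g_{jj},\qquad U(g):=\frac{\sum_{i\ne j}g_{ij}}{n(n-1)},\qquad V(g):=\frac{\sum_{i,j}g_{ij}}{n^2}.$$
Statements involving $U$ assume $n\ge2$.

Let $\varphi=(\varphi_1,\dots,\varphi_b)^\top$ be fixed real measurable functions. When $\varphi\ge0$, call $g=\alpha^\top\varphi$ *feasible* if $\alpha\ge0$ and $U(g)=1$. The estimator $\hat I^{(\mathrm{MLMI})}$ is the supremum of $\hat I(g)$ over feasible $g$.

**Diagonal Correction:** The constraint $U(g)=1$ ignores the matched pairs, and this can make the mean of $\hat I^{(\mathrm{MLMI})}$ infinite (Section VI). We therefore study
$$\hat J(g):=\hat I(g)-\log V(g).$$
For feasible $g$, the correction is
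$$\log V(g)=\log\Big(1-\frac1n+\frac1{n^2}\sum_jg_{jj}\Big).$$

Call $g$ *admissible* if $g_{ij}\ge0$ and $g_{jj}>0$ for all $i,j$. Put
$$\hat J^*:=\sup\{\hat J(\alpha^\top\varphi)\mid\alpha\in\mathbb R^b,\ \alpha^\top\varphi\text{ admissible}\},$$
with $\sup\emptyset=-\infty$. Negative coefficients are allowed here. In particular, $\hat J^*$ dominates the corrected MLMI score.

**Oracles:** Someone who knew $w$ could report $\hat I(w)$, which is unbiased for MI. A second oracle is the InfoNCE score [7] of the true ratio:
$$\hat I^\circ:=\frac1n\sum_j\log\frac{w_{jj}}{m(y_j)},\qquad m(y):=\frac1n\sum_iw(x_i,y).$$
The two satisfy
$$E\exp\{n(\hat I^\circ-\hat I(w))\}\le1.\tag{1}$$
Indeed, given $x_1,\dots,x_n$, this expectation equals $\prod_j\int_{m>0}w(x_j,y)/m(y)\,P_Y(dy)$, and the arithmetic mean of the $n$ factors is at most one.

## III. BOUNDS ON OVERFITTING

The proofs are in the Appendix.

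**Parametric Cases:** Our main result compares the fitted model with the oracle on the same samples.

**Theorem 1:** For every $P\ll Q$, every $\varphi$, every $n\ge1$ and $\frac12\le\lambda<1$,
$$E\exp\{\lambda n(\hat J^*-\hat I^\circ)\}\le\Big(\frac9{1-\lambda}\Big)^{2b}.$$

**Corollary 1:** Under the same conditions, the following hold.

1. $E[\hat J^*]\le I(X,Y)+10b/n$.
2. For $t>0$, with probability at least $1-e^{-t}$,
$$\hat J^*\le\hat I(w)+\frac{10b+3t}n .$$
3. If $X$ and $Y$ are independent and $t\ge4b$, then $\Pr(n\hat J^*\ge t)\le(13t/b)^{2b}e^{-t}$.

Thus $\hat J^*-10b/n$ is a lower bound on MI in expectation, with no held-out data. Part 3 gives a test of independence that is valid at every sample size.

When the model is correct, the comparison becomes two-sided. When the ratio is bounded, it extends to the uncorrected estimator.

**Corollary 2:**

1. If $w$ is a linear combination of $\varphi_1,\dots,\varphi_b$, then
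$$E|\hat J^*-\hat I(w)|\le\frac{10b+3+2\int w\,dP}{n}.$$
2. Suppose that $\varphi\ge0$, that $w$ is a non-negative combination of $\varphi_1,\dots,\varphi_b$, and that $w\le\eta$. All of these may vary with $n$. If $b\eta=o(n)$, then
$$\hat I^{(\mathrm{MLMI})}=\hat I(w)+O_p(b\eta/n).$$

In the setting of part 2, MLMI agrees with the oracle up to $o_p(n^{-1/2})$ whenever $b\eta=o(\sqrt n)$. No further regularity of the model is needed.

**Non-Parametric Cases:** Let $z=(x,y)\in\mathbb R^d$ and $K_\sigma(z,c):=\exp(-\|z-c\|^2/2\sigma^2)$. It was observed in [1] that the constraints of MLMI act as a regularizer. The next bound quantifies this for any number of kernels, including kernels at all $n^2$ pairs $(x_i,y_j)$.

**Corollary 3:** Let $P\ll Q$, and let $Q$ be supported in the ball $\|z\|\le R$. Put $a:=R^2/\sigma^2$, and let the integer $D$ satisfy $e^aa^D/D!\le1/(3n)$. Then
$$E\Big[\sup_g\hat J(g)\Big]\le I(X,Y)+\frac{10D^d+1}n,$$
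where $g$ ranges over all non-zero, non-negative combinations of kernels of width $\sigma$ centered in the ball.

For fixed $R$ and $\sigma$, one can take $D=O(\log n/\log\log n)$.

## IV. MODEL SELECTION

In practice the centers are sample points and the width is chosen from the data. Fix candidate widths $\sigma_1,\sigma_2,\dots$. A *candidate* is a non-zero function
$$g=\alpha_0+\sum_{l\in S}\alpha_lK_{\sigma_q}(\cdot,z_l),\qquad\alpha\ge0,\quad S\subseteq\{1,\dots,n\},\quad q\ge1,$$
where $z_l=(x_l,y_l)$. Define
$$\mathrm{IC}(g):=\hat J(g)-\frac{|S|(4\log n+11)+5\log(q+1)+13}{n}.$$
Only kernels with non-zero coefficients need to be counted in $S$.

**Theorem 2:** For every $P\ll Q$ on $\mathbb R^d$ and every $t>0$, with probability at least $1-e^{-t}$, all candidates satisfy
$$\mathrm{IC}(g)\le\hat I(w)+3t/n .$$

The theorem applies to the MLMI solution, however its centers are selected from the samples and its width from the list. The penalty does not depend on $d$, and it is small enough to preserve consistency.

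**Theorem 3:** If $P$ has a Lebesgue density and $\inf_q\sigma_q=0$, then $\sup_g\mathrm{IC}(g)\to I(X,Y)$ almost surely. This includes the case $I(X,Y)=\infty$.

The supremum in Theorem 3 includes a search over $S$, so it is not a single convex program.

## V. RELATION TO EXISTING RESULTS

**Asymptotic Theory:** The parametric analysis of [1] keeps $b$ fixed and assumes regularity. Its non-parametric analysis, like that of [2], uses boundedness and entropy conditions. Keziou and Regnault [3] studied dual MI estimators normalized by $V$ and obtained consistency and limit theorems.

**Variational Lower Bounds:** For a fixed $g$, the InfoNCE score is a lower bound on MI in expectation [7], [8]. By Jensen's inequality, so is $\hat J(g)$, which is the in-batch form of the multi-label objective of [9]. These results do not cover a function trained on the evaluation samples. Uniform deviation bounds [4], [6] do cover training. They are of order $n^{-1/2}$ and depend exponentially on a bound for $|\log g|$; see [5]. For linear models, Theorem 1 improves on them in three respects:

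- It needs no bound on $g$, $w$ or the coefficients.
- The excess over the oracle is of order $1/n$, without logarithmic factors.
- The constant is universal, so the correction can be computed.

**Histograms:** When the basis consists of the cell indicators of a product partition, $\hat J^*$ is the plug-in estimator. Paninski's entropy bias bound [10] then gives Corollary 1(1) with a better constant. Agrawal [11] proved a logarithm-free moment generating function bound for the multinomial likelihood ratio. Theorem 1 permits basis functions that overlap arbitrarily.

**Mixtures with Known Normalization:** Universal portfolios [12] bound the maximized log-likelihood ratio of a $b$-component mixture at a cost of order $b\log n$. Ming et al. [13] removed the logarithm for two components, one of which is the null distribution. Compton et al. [14] proved logarithm-free local entropy and risk bounds for arbitrary dictionaries. In those problems the normalization is known. Here it is estimated from $n^2$ dependent terms built from the same samples as the likelihood. Lemma 4 deals with this dependence.

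**Proof Techniques:** Integrating a likelihood against a localized prior is standard in PAC-Bayesian analysis [15]. Bounding a point value by an integral through subharmonicity is standard in the theory of Bergman spaces. Theorem 2 uses the sample compression argument of [16]. The new ingredient, to our knowledge, is a prior on complex coefficients that may depend on all the unpaired samples and still costs only a factor $e^b$.

## VI. EXAMPLES

The following examples show which features of the result are necessary.

**Theorem 4:** Let $X$ and $Y$ be independent and uniform on $[0,1]$, so that $I(X,Y)=0$. Let $n\ge2$.

(a) *Order of the bound:* For the $b=k^2$ cell indicators of a regular grid, $\liminf_{n\to\infty} nE[\hat J^*]\ge(\sqrt b-1)^2/2$.

(b) *No diagonal correction:* There are two bounded non-negative basis functions for which $E[\hat I^{(\mathrm{MLMI})}]=\infty$.

(c) *Log-linear model:* There are three bounded basis functions, depending on $n$, for which
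$$E\Big[\sup_\alpha\hat J(e^{\alpha^\top\varphi})\Big]\ge\frac{\log n}{3n}.$$

(d) *InfoNCE normalization:* There are three bounded non-negative basis functions, depending on $n$, for which $g=\alpha^\top\varphi$ satisfies
$$E\Big[\sup_{\alpha\ge0}\frac1n\sum_j\log\frac{g_{jj}}{n^{-1}\sum_ig_{ij}}\Big]\ge\frac{\log n}{3n}.$$

Hence no bound of the form $C(b)/n$ holds in (b), (c) or (d).

## VII. CONCLUSIONS

With a linear model and one normalization over all pairs, the worst-case upward bias of the training score is of order $b/n$, uniformly over distributions and fixed bases. The best universal constant lies between $1/2$ and $10$. We have not determined it.

## APPENDIX

### A. Proof of Theorem 1

Condition on $x_1,\dots,x_n$. Almost surely $\int w(x_i,y)P_Y(dy)=1$ for each $i$, so $\nu(dy):=m(y)P_Y(dy)$ is a probability measure. For $m(y)>0$ put
$$p_i(y):=\frac{w(x_i,y)}{nm(y)},\qquad a_i(y):=\frac{m(y)}{w(x_i,y)}\varphi(x_i,y),$$
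with $a_i(y):=0$ if $w(x_i,y)=0$. Then $\sum_ip_i=1$, and the $y_j$ are independent with laws $np_j\nu$.

Write $p_{ij}:=p_i(y_j)$, $a_{ij}:=a_i(y_j)$, and $r_{ij}(\alpha):=\alpha^\top a_{ij}$ for $\alpha\in\mathbb C^b$. Functions of arrays are taken entrywise. Let $\langle f\rangle:=\sum_{i,j}p_{ij}f_{ij}$, so that $\langle1\rangle=n$.

Scale an admissible $g=\alpha^\top\varphi$ to have $V(g)=1$. Then $r(\alpha)\ge0$, $\langle r(\alpha)\rangle\le n$, and $n(\hat J(g)-\hat I^\circ)=\sum_j\log r_{jj}(\alpha)$. It therefore suffices to bound $E[M^\lambda]$, where
$$M:=\sup\Big\{\prod_jr_{jj}(\alpha)\ \Big|\ \alpha\in\mathbb R^b,\ r(\alpha)\ge0,\ \langle r(\alpha)\rangle\le n\Big\}.$$

Set
$$\epsilon:=1-\lambda,\qquad\kappa:=27/\epsilon^2,\qquad B(s):=\tfrac\epsilon2\big(\sqrt{4+s}-2\big).$$
For a non-negative array $s$ and for $\alpha\in\mathbb C^b$, define
$$W(s):=\pi^{-b}e^{-\langle B(s)\rangle}\det\langle B'(s)aa^\top\rangle,$$
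$$F(\alpha):=e^{\,n-\langle|r(\alpha)|^\lambda\rangle}\prod_j|r_{jj}(\alpha)|^\lambda,\qquad\Phi:=\int_{\mathbb C^b}F(\alpha)\,W(|r(\alpha)-1|^2)\,d\alpha .$$
We show that $\Phi$ dominates $M^\lambda$ up to a factor exponential in $b$, and that $E[\Phi]\le e^b$.

**Lemma 1:** For any $y_1,\dots,y_n$ with $m(y_j)>0$,
$$\int_{\mathbb C^b} W(|r(\alpha)-1|^2)\,d\alpha\le1.\tag{2}$$
If the $a_{ij}$ span $\mathbb R^b$, then for every real array $u$, writing $s=|r(\beta)|^2$,
$$\int_{\mathbb C^b}e^{-\kappa\langle B(u^2+s)-B(u^2)\rangle}\,W(u^2+s)\,d\beta=(1+\kappa)^{-b}e^{-\langle B(u^2)\rangle}.\tag{3}$$

*Proof:* Every positive multiple of $B$ is the Laplace exponent of an inverse Gaussian law. Take independent variables $\tau_{ij}$ with $E_\tau e^{-s\tau_{ij}}=e^{-p_{ij}B(s)}$. They are strictly positive when $p_{ij}>0$. Let $G:=\sum\tau_{ij}a_{ij}a_{ij}^\top$.

The determinant of $G$ is affine in each $\tau_{ij}$, and $E_\tau[\tau_{ij}e^{-s\tau_{ij}}]=p_{ij}B'(s)e^{-p_{ij}B(s)}$. Hence
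$$W(s)=\pi^{-b}E_\tau\big[\det G\;e^{-\sum\tau_{ij}s_{ij}}\big].\tag{4}$$
For non-singular $G$ we have
$$\pi^{-b}\det G\int_{\mathbb C^b} e^{-\sum\tau_{ij}|r_{ij}(\beta)|^2}d\beta=1.$$
Completing the square in (4) proves (2), since a singular $G$ contributes zero.

If the $a_{ij}$ span, then $G$ is almost surely non-singular, and (4) gives $\int W(u^2+s)\,d\beta=e^{-\langle B(u^2)\rangle}$. The same identity with $(1+\kappa)B$ in place of $B$ rearranges to (3). ∎

**Lemma 2:** For scalars $r,s\ge0$ and $u=r-1$,
$$(r^2+s)^{\lambda/2}\le\epsilon+\lambda r-B(u^2)+\kappa\big(B(u^2+s)-B(u^2)\big).$$

*Proof:* Let $c:=\sqrt{4+u^2}$. Since $(\sqrt r+1)^2\le2(u+2)\le2(c+2)$,
$$B(u^2)=\frac{\epsilon u^2}{2(c+2)}\le\epsilon(\sqrt r-1)^2 .$$
As in [17], the weighted arithmetic–geometric mean inequality gives
$$r^\lambda\le2\epsilon\sqrt r+(1-2\epsilon)r=\epsilon+\lambda r-\epsilon(\sqrt r-1)^2.$$
So $\rho:=(\epsilon+\lambda r-B(u^2))^{1/\lambda}$ satisfies $\rho\ge r$. If $r<1$, then $B(u^2)\le\epsilon/8$, and also $\rho\ge(7\epsilon/8)^{1/\lambda}$.

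By concavity of $v\mapsto v^\lambda$,
$$(r^2+s)^{\lambda/2}-\rho^\lambda\le\rho^{\lambda-1}\big(\sqrt{\rho^2+s}-\rho\big)\le\gamma\big(\sqrt{c^2+s}-c\big),$$
where $\gamma:=\rho^{\lambda-1}\max(1,c/\rho)$. The last bracket equals $(2/\epsilon)(B(u^2+s)-B(u^2))$. It remains to show that $\gamma\le13.5/\epsilon$.

If $r\ge1$, then $\rho\ge r\ge1$ and $c\le2r$, so $\gamma\le2$. If $r<1$, then
$$\gamma\le\sqrt5\,\Big(\frac8{7\epsilon}\Big)^{1+2\epsilon/\lambda}\le\frac{4\sqrt5\,(8/7)^3}{\epsilon}<\frac{13.5}\epsilon .$$
Here we used $\epsilon^{-\epsilon/\lambda}\le2$. This holds because $\epsilon\log(1/\epsilon)-(1-\epsilon)\log2$ increases on $(0,\frac12]$ and vanishes at $\frac12$. ∎

**Lemma 3:** If the $a_{ij}$ span $\mathbb R^b$, then $M^\lambda\le(1+\kappa)^b\Phi$.

*Proof:* Let $\alpha_0$ satisfy the constraints defining $M$. Put $r:=r(\alpha_0)$ and $u:=r-1$. We may assume that every $r_{jj}$ is positive.

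Insert (4) into $\Phi$ and substitute $\alpha=\alpha_0+\omega\beta$, where $|\omega|=1$. The integral does not depend on $\omega$, so we may average over a uniform $\omega$ on the unit circle. With $s:=|r(\beta)|^2$,
$$E_\omega\log|r_{jj}+\omega r_{jj}(\beta)|=\log\max\big(r_{jj},|r_{jj}(\beta)|\big)\ge\log r_{jj},$$
$$E_\omega|r+\omega r(\beta)|^\lambda\le(r^2+s)^{\lambda/2},\qquad E_\omega|u+\omega r(\beta)|^2=u^2+s .$$
For fixed $\tau$ and $\beta$, apply Jensen's inequality $E_\omega e^f\ge e^{E_\omega f}$. Using (4) again, we obtain
$$\Phi\ge\prod_jr_{jj}^\lambda\int e^{\,n-\langle(r^2+s)^{\lambda/2}\rangle}\,W(u^2+s)\,d\beta .$$
By Lemma 2 and $\langle\epsilon+\lambda r\rangle\le n$, the exponent is at least
$$\langle B(u^2)\rangle-\kappa\langle B(u^2+s)-B(u^2)\rangle .$$
By (3), the integral is at least $(1+\kappa)^{-b}$. ∎

**Lemma 4:** $E[\Phi]\le e^b$.

*Proof:* Fix $\alpha\in\mathbb C^b$. Define
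$$A(y):=\sum_ip_i(y)|\alpha^\top a_i(y)|^\lambda,\qquad\mu_j(dy):=|\alpha^\top a_j(y)|^\lambda e^{1-A(y)}\,np_j(y)\,\nu(dy).$$
Weighting the law of $(y_1,\dots,y_n)$ by $F(\alpha)$ gives the measure $\bigotimes_j\mu_j$. Moreover,
$$\sum_j\mu_j=nAe^{1-A}\nu\le n\nu.\tag{5}$$

Expand the determinant in $W$ by the Cauchy–Binet formula. Each term is non-negative and involves $b$ pairs $(i,j)$. Grouping the terms by the set $S$ of indices $j$ that occur gives
$$W(|r(\alpha)-1|^2)=\sum_{\ell=1}^{\min(b,n)}\ \sum_{|S|=\ell}f_\ell(y_S)\prod_{j\notin S}\psi(y_j).$$
Here $\psi(y):=\exp\{-\sum_ip_i(y)B(|\alpha^\top a_i(y)-1|^2)\}$. Each $f_\ell$ is non-negative and symmetric, and it is the same function for all $S$ of size $\ell$, because $p_{ij}$ and $a_{ij}$ depend on $j$ only through $y_j$.

By (5) and the arithmetic–geometric mean inequality,
$$\prod_{j\notin S}\int\psi\,d\mu_j\le\Big(\frac n{n-\ell}\int\psi\,d\nu\Big)^{n-\ell},$$
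where the right side is read as $1$ if $\ell=n$. By (5) and symmetry,
$$\sum_{|S|=\ell}\int f_\ell\ d\bigotimes_{j\in S}\mu_j\le\frac{n^\ell}{\ell!}\int f_\ell\,d\nu^{\otimes\ell}.$$
Under $\nu^{\otimes n}$, the $\ell$-th term of the expansion has mean $\binom n\ell\int f_\ell\,d\nu^{\otimes\ell}\,(\int\psi\,d\nu)^{n-\ell}$. The product of our two bounds equals this mean multiplied by
$$\frac{n^n/n!}{(n-\ell)^{n-\ell}/(n-\ell)!}=\prod_{k=n-\ell}^{n-1}\Big(1+\frac1k\Big)^k\le e^\ell,$$
where the factor for $k=0$ is $1$. Therefore
$$E\big[F(\alpha)W(|r(\alpha)-1|^2)\big]\le e^b\int W(|r(\alpha)-1|^2)\,d\nu^{\otimes n}.$$
Integrate over $\alpha$, and apply Tonelli's theorem and (2). ∎

To finish, we remove the spanning condition. Consider the $n^2\times b$ matrix with rows $a_{ij}^\top$. If it vanishes, then $M=0$. Otherwise some set $L$ of its columns is a basis of the column space. Restricting the model to $L$ leaves $M$ unchanged, and the restricted rows span $\mathbb R^{|L|}$. Apply Lemmas 3 and 4 to each fixed sub-model $L$ and sum:
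$$E[M^\lambda]\le\sum_{L\ne\emptyset}\big(e(1+\kappa)\big)^{|L|}\le\big(1+e+27e/\epsilon^2\big)^b\le(81/\epsilon^2)^b .$$
This proves Theorem 1. ∎

### B. Proofs of the Corollaries

*Corollary 1:* Let $T:=n(\hat J^*-\hat I^\circ)$ and $T':=n(\hat I^\circ-\hat I(w))$. Theorem 1 gives $Ee^{3T/4}\le36^{2b}\le e^{7.5b}$, and (1) gives $Ee^{T'}\le1$. By Hölder's inequality,
$$Ee^{3(T+T')/7}\le(Ee^{3T/4})^{4/7}(Ee^{T'})^{3/7}\le e^{30b/7}.$$
Jensen's inequality now gives part 1, which is trivial if MI is infinite. Markov's inequality gives
$$\Pr\big(T+T'>10b+\tfrac73t\big)\le e^{-t},\tag{6}$$
and hence part 2. Under independence $\hat I^\circ=0$, so part 3 follows from Theorem 1 with $\lambda=1-2b/t$. ∎

*Corollary 2:* Put $v:=\int w\,dP=\int w^2dQ$, and assume $v<\infty$. For $i\ne j$, the variable $w_{ij}-1$ has variance $v-1$ and has mean zero given either sample $i$ or sample $j$. Thus
$$E\Big(\sum_{i\ne j}(w_{ij}-1)\Big)^2\le2n(n-1)(v-1).\tag{7}$$
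It follows that $E(\log V(w))_+\le E(V(w)-1)_+\le(v+\sqrt{2(v-1)})/n\le2v/n$. Since $\hat J^*\ge\hat I(w)-\log V(w)$, this bounds the negative part of $\hat J^*-\hat I(w)$. Integrating (6) bounds the positive part, which proves part 1.

For part 2, let $h(g):=\sum_jg_{jj}/\sum_{i,j}g_{ij}$, with $0/0=0$. For a fixed $g\ge0$,
$$E[h(g)]\le n\eta\,E'\Big[g_{11}\Big/\sum_{i,j}g_{ij}\Big],$$
where $E'$ draws $(x_1,y_1)$ from $Q$ instead of $P$. Choose index sets $S_1,S_2$ of size at least $n/2$ with $S_1\cap S_2=\{1\}$. Under $E'$, the variables $x_i$ for $i\in S_1$ and $y_j$ for $j\in S_2$ are all independent. Restricting the denominator to $S_1\times S_2$ and using symmetry gives $E[h(g)]\le4\eta/n$.

Every feasible $g$ satisfies $h(g)\le\sum_lh(\varphi_l)=O_p(b\eta/n)$ and $\log V(g)\le-\log(1-h(g))$. Together with Corollary 1(2), this gives the upper bound. For the lower bound, $w/U(w)$ is feasible whenever $U(w)>0$, and (7) gives $U(w)=1+O_p(\sqrt\eta/n)$. ∎

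*Corollary 3:* Write $K_\sigma(z,c)=e^{-\|z\|^2/2\sigma^2}e^{-\|c\|^2/2\sigma^2}e^{z^\top c/\sigma^2}$. Replace the last factor by its Taylor polynomial of degree $D-1$. On the ball, the relative error is at most $e^aa^D/D!\le1/(3n)$. The same relative bound holds for non-negative combinations, so $\hat J$ changes by at most $1/n$. The new functions are admissible and lie in a fixed linear space of dimension at most $D^d$. Apply Corollary 1(1). ∎

### C. Proofs of Theorems 2 and 3

*Theorem 2:* Fix $S$ and $q$. Put $k:=|S|$ and $n':=n-k$. A subscript $-S$ denotes a quantity computed from the samples outside $S$, and terms multiplied by $n'$ are zero if $n'=0$.

Scale a candidate so that $V(g)=1$. Then $n\hat J(g)=\sum_j\log g_{jj}+n-n^{-1}\sum_{i,j}g_{ij}$. Dropping terms from the last sum gives
$$n\hat J(g)\le\sum_{j\in S}\Big(\log g_{jj}+1-\frac{g_{jj}}n\Big)+n'\hat J_{-S}(g)+n'\Big(\log V_{-S}(g)+1-\frac{n'}nV_{-S}(g)\Big).$$
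Since $\log v+1-v/c\le\log c$ and $n'\log(n/n')\le k$,
$$n\hat J(g)\le n'\hat J_{-S}(g)+k\log n+k.\tag{8}$$

Given the samples in $S$, the $k+1$ basis functions are fixed. So Theorem 1 applies to $T:=n'(\hat J^*_{-S}-\hat I^\circ_{-S})$. Also $T':=n'\hat I^\circ_{-S}-n\hat I(w)$ satisfies $Ee^{T'}\le1$, by (1), independence, and $E[1/w_{jj}]\le1$. Hence (6) holds for these variables with $b=k+1$.

Apply it with $t+1+k\log n+\log(q(q+1))$ in place of $t$. The failure probabilities sum to at most $e^{-t}$, because $\sum_Sn^{-|S|}\le e$ and $\sum_q1/(q(q+1))=1$. Combining this with (8) and rounding the constants upward proves the theorem. ∎

*Theorem 3:* The negative part of $\log w$ is $P$-integrable, so $\hat I(w)\to I(X,Y)$ almost surely. Theorem 2 with $t=2\log n$ and the Borel–Cantelli lemma give $\limsup_n\sup_g\mathrm{IC}(g)\le I(X,Y)$.

For the converse, fix $I'<I(X,Y)$ and let $J(g):=\int\log g\,dP-\log\int g\,dQ$. Take $w=0$ outside the support of $P$. By monotone convergence, $J(1/L+\min(w,L))>I'$ for large $L$.

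Gaussian convolutions of $\min(w,L)$ converge to it boundedly and Lebesgue-almost everywhere as the width tends to zero. Since $P$ and $Q$ have densities, the inequality persists after convolution at some width $\sigma_q$. Truncating and discretizing the convolution integral gives
$$g_0=1/L+\sum_{l=1}^k\alpha_lK_{\sigma_q}(\cdot,c_l),\qquad J(g_0)>I',$$
with $\alpha_l\ge0$ and every $c_l$ in the support of $P$.

Replace each $c_l$ by its nearest sample. Almost surely, the resulting candidates $g_n$ converge uniformly to $g_0$. The strong laws for sample means and bounded $V$-statistics give $\hat J(g_n)\to J(g_0)$, while the penalty tends to zero. ∎

### D. Proof of Theorem 4

(a) Here $\hat J^*$ is the plug-in MI of the $k\times k$ table. By Wilks' theorem, $2n\hat J^*$ converges in law to $\chi^2_{(k-1)^2}$. Apply Fatou's lemma.

(b) Take $\varphi_1=1$ and $\varphi_2=\mathbf 1\{x\le\frac12,\,y\le\frac12\}$. The supremum is always non-negative. With positive probability, the first sample lies in $[0,\frac12]^2$ and all the others lie in $(\frac12,1]^2$. Then $U(\varphi_2)=0$, and letting $\alpha_2\to\infty$ makes the score diverge.

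For (c) and (d), consider the event that exactly one index $j$ has $x_j\le1/n$. Its probability is $(1-1/n)^{n-1}\ge1/e>1/3$. Both suprema below are always non-negative, since each model contains a positive function that does not depend on $x$, and in (c) that function is constant.

(c) Take $\varphi=\mathbf 1\{x\le1/n\}(1,y,y^2)^\top$. On the event, choose
$$\log g=\mathbf 1\{x\le1/n\}\big(\log n-L(y-y_j)^2\big).$$
Then $g_{jj}=n$. As $L\to\infty$, the rest of row $j$ tends to zero, and all other rows equal one. Thus $V(g)\to1$ and $\hat J(g)\to(\log n)/n$.

(d) Take $\varphi=(e^{Ly},e^{-Ly},\mathbf 1\{x\le1/n\})^\top$. On the event, let $\delta:=\frac12\min_{l\ne j}|y_l-y_j|$ and choose
$$g=e^{L(y-y_j-\delta)}+e^{L(y_j-y-\delta)}+\mathbf 1\{x\le1/n\}.$$
As $L\to\infty$, the $j$-th summand of the score tends to $\log n$, and all the others tend to zero. By Fatou's lemma, the claim holds for a sufficiently large fixed $L$. ∎
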